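# The Exact Cost of the $l_0$ Constraint in Minimax Direction Estimation for High Dimensional Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direction of an $s$-sparse regression vector is often estimated under the constraint that the estimate has at most $k$ nonzero entries. We ask what this constraint costs. For Gaussian designs with arbitrary covariance, a sample size of order $s\log(p/s)$ and an integer ratio $k/s$, we compute the exact limit of the minimax angular risk among $k$-sparse estimators, at every signal-to-noise ratio. Whenever the direction is estimable the constraint has a cost, although the target satisfies it. Knowing the covariance does not lower the minimax risk of unconstrained estimators, but it strictly lowers that of sparse ones. At high signal-to-noise ratio the constraint multiplies the risk by $1+s/k$ if the covariance is known, and by up to $e^{s/k}$ if it is not. Both constants are sharp.

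**Keywords:** High-dimensional model, direction, Rayleigh quotient, $l_0$ constraint, exact minimax risk, unknown covariance.

**JEL Codes:** C13, C44, C55

## 1 Introduction

This paper compares two ways of estimating the same line. Consider the regression $Y=X\beta+U$ with $n$ observations, $p$ covariates of covariance $\Sigma$, and $\|\beta\|_0\le s$. Sauvenier and Van Bellegem [2023] identify the *direction* of $\beta$ with the set of maximizers of the Rayleigh quotient

$$\phi\mapsto\frac{\phi^\top\Sigma_{XY}\Sigma_{YX}\phi}{\phi^\top\Sigma\phi},\qquad \Sigma_{XY}=\Sigma_{YX}^\top=\mathbb E(X_1Y_1). \tag{1.1}$$

The first way allows the estimator $\hat\phi$ to be any vector. The second requires

$$\|\hat\phi\|_0\le k. \tag{1.2}$$

Their directional best subset selection is of the second kind. So is their Loaded-RIFLE algorithm, which builds on Tan, Wang, Liu, and Zhang [2018]. They take $k$ to be a multiple of $s$, and emphasize that (1.2) is compatible with the minimax *rate*.

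A rate cannot tell whether (1.2) costs anything, or what is gained by taking $k=2s$ instead of $k=s$. We answer both questions by computing the minimax risk over *all* estimators that satisfy (1.2).

Suppose that $\binom ps^{2/n}\to G>1$, that $k=Cs$ for an integer $C$, and that the signal-to-noise ratio is $m>G-1$. Theorem 1 shows that the minimax angle $\theta$ satisfies, in the limit,

$$\tan^2\theta=\Theta_C:=\min_{t}\ \frac{\big(\sqrt{Ge^{t/C}}-\sqrt{1-t}\big)^2}{t\,\big(1+m-Ge^{t/C}\big)}, \tag{1.3}$$

where the minimum is over $t\in(0,1)$ such that $Ge^{t/C}<1+m$. Theorem 2 gives the corresponding limit when $\Sigma$ is known. It is strictly smaller for every finite $C$, and the difference vanishes as $C\to\infty$. Table 1 summarizes the comparison.

| Estimators | $\Sigma$ known | $\Sigma$ unknown |
|---|---|---|
| unconstrained | $1$ | $1$ |
| at most $Cs$ nonzero entries | $1+1/C$ | from $1+1/C$ (as $G\to1$) to $e^{1/C}$ (as $G\to\infty$) |

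Table 1: Limiting minimax risk in units of $(G-1)/m$, as $m\to\infty$.

Minimax rates for sparse regression are due to Raskutti, Wainwright, and Yu [2011] and Verzelen [2012], among others. The latter covers our regime and arbitrary $\Sigma$, with unspecified constants. The sharp constant for $\Sigma=I$ and $s\log(p/s)=o(n)$ is studied by Su and Candès [2016] and Guo, Ghosh, Weng, and Maleki [2024]. The threshold $m=G-1$ is the one found by Reeves, Xu, and Zadik [2019] for binary signals and $\Sigma=I$. None of these minimax problems restricts the support of the estimator.

Such restrictions have been studied for other purposes. Zhang, Wainwright, and Jordan [2014] prove computational lower bounds for sparse estimators. Gaïffas and Lecué [2011] and Dai, Rigollet, and Zhang [2012] show that very sparse aggregates attain the optimal rate of aggregation. To our knowledge, neither (1.3) nor the separation between known and unknown covariance has appeared before.

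Our proofs borrow several ideas. The prior on supports is that of sparse superposition codes [Joseph and Barron, 2012]. Lower bounds that tie $\Sigma$ to $\beta$ appear in Cai and Guo [2017]. Screening candidates before a hold-out step goes back to Lecué and Mendelson [2009]. We also use Maurey's sampling argument [Pisier, 1981] and the $Q$-aggregation functional of Dai et al. [2012]. The new steps are a screening inequality with the exact exponent (Lemma 2) and a family of designs that attains this exponent (Proposition 1).

Section 2 describes the model, and Section 3 states the exact limits. Section 4 presents the least favorable designs, an optimal algorithm, and the regime $s\log(p/s)=o(n)$. Section 5 evaluates the formulas, and Section 6 concludes. All proofs are in the Appendix.

## 2 Structural Model

For each $n$ we observe $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ with *iid* rows such that

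$$X_1\sim\mathcal N(0,\Sigma),\qquad Y_1=X_1^\top\beta+U_1,\qquad U_1\sim\mathcal N(0,1)\text{ independent of }X_1.$$

Both $p$ and $s\ge1$ depend on $n$, and **we assume throughout that $p/s\to\infty$**. The signal-to-noise ratio $m>0$ is fixed. The parameter space is

$$\mathcal M=\{(\beta,\Sigma):\ \Sigma\text{ positive definite},\ \|\beta\|_0\le s,\ \beta^\top\Sigma\beta=m\}.$$

No other condition is placed on $\Sigma$. We write $\langle u,v\rangle=u^\top\Sigma v$ and $\|u\|^2=\langle u,u\rangle$, and keep $\|\cdot\|_2$ for the Euclidean norm. The loss of $\phi\neq0$ is

$$\sin^2(\phi,\beta)=1-\frac{\langle\phi,\beta\rangle^2}{m\|\phi\|^2}.$$

The quotient (1.1) equals $m\cos^2(\phi,\beta)$. The loss is therefore the fraction of the leading generalized eigenvalue that $\phi$ fails to attain.

**Definition 1** *(Constrained minimax risk) Let*

$$R_n(k)=\inf_{\hat\phi}\ \sup_{(\beta,\Sigma)\in\mathcal M}\mathbb E\sin^2(\hat\phi,\beta),$$

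*where the infimum is over all nonzero, possibly randomized, estimators satisfying (1.2). Let $R_n^\circ(k)$ be the same quantity when $\hat\phi$ may also depend on $\Sigma$.*

The unconstrained problem corresponds to $k=p$. The dimensionality is measured by

$$G_n=\binom ps^{2/n},\qquad\text{so that}\qquad\log G_n\sim\frac{2s\log(p/s)}{n}.$$

## 3 Identification of the minimax angle

We begin with the main result, in which $\Sigma$ is unknown.

**Theorem 1** *Let $G_n\to G\in(1,\infty)$, let $m>G-1$, and let $C$ be a positive integer. With $\Theta_C$ as in (1.3),*

$$R_n(Cs)\longrightarrow\frac{\Theta_C}{1+\Theta_C}.$$

To compare this with the case of a known covariance, define

$$\Theta_\infty=\frac{G-1}{1+m-G},\qquad\Theta_C^\circ=(1+\Theta_\infty)\Big(1+\frac{\Theta_\infty}{C}\Big)-1 .$$

**Theorem 2** *Under the assumptions of Theorem 1,*

$$R_n^\circ(Cs)\longrightarrow\frac{\Theta_C^\circ}{1+\Theta_C^\circ},$$

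*while $R_n(p)$ and $R_n^\circ(p)$ both tend to $\Theta_\infty/(1+\Theta_\infty)=(G-1)/m$. If instead $m\le G-1$, all four risks tend to one.*

**Corollary 1** *Let $G>1$ and $m>G-1$.*

*(a) We have $\Theta_\infty<\Theta_C^\circ<\Theta_C$ for every $C$, and $\Theta_C\to\Theta_\infty$ as $C\to\infty$.*

*(b) The limit $\pi_C(G)=\lim_{m\to\infty}\Theta_C/\Theta_\infty$ satisfies $1+1/C\le\pi_C(G)\le e^{1/C}$. It tends to the lower bound as $G\to1$ and to the upper bound as $G\to\infty$.*

By part (a) and monotonicity in $k$, the unconstrained minimax risk is attainable under (1.2) if and only if $k/s\to\infty$. No estimator with $k=O(s)$ is exactly minimax over $\mathcal M$, whatever its running time. This applies to directional best subset selection and to Loaded-RIFLE, and does not conflict with their optimality in rate. For $k=s$ and large $m$, the cost is a factor between $2$ and $e$.

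## 4 Estimation under the $l_0$ constraint

### 4.1 Least favorable designs

Let $a,w,g,D>0$ satisfy $a^2+D=m$, and let $q=\lfloor p/s\rfloor$. Partition the covariates into $s$ groups of size at least $q$, and let $i(j)$ be the group of covariate $j$. Independently in each group, choose one of the first $q$ indices uniformly. Let $\beta$ equal $s^{-1/2}$ on the chosen indices and zero elsewhere.

Let $W_1,\dots,W_s,Z_1,\dots,Z_p$ be independent standard normal variables, and put $W=s^{-1/2}\sum_iW_i$. A row $x$ of the design is generated by

$$x^0_j=wW_{i(j)}+gZ_j,\qquad x=x^0+\big[(a-w)W+(\sqrt D-g)\beta^\top Z\big]\beta. \tag{4.1}$$

Then $\beta^\top x=aW+\sqrt D\,\beta^\top Z$ has variance $m$. The eigenvalues of $\Sigma$ are at least $\min(g^2,D)$, so $(\beta,\Sigma)\in\mathcal M$.

When the support cannot be found, the best one can do is to approximate the factor $W$. A dense estimator does so by averaging many covariates, whereas a sparse one retains part of their noise $gZ_j$.

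If $w=a$ and $g^2=D$, then $\Sigma$ does not depend on $\beta$ and can be revealed. If $\Sigma$ is hidden, the irrelevant covariates can be made noisier than the relevant ones. This discloses some information about the support, and (1.3) expresses the best trade-off.

**Proposition 1** *Let $\chi$ be the piecewise linear interpolation of the values $\chi(y)=a^2g^2/(g^2+yw^2)$ at the integers $y\ge0$. Assume one of the following.*

*(i) The numbers $a,w,g,D$ are fixed, $G_n\to G$, and*

$$\mathcal I:=\log\frac{g^2(1+D)}{D}-1+\frac{D+(a-w)^2}{g^2}<\log G.$$

*(ii) We have $w=a$ and $g^2=D$, possibly depending on $n$, and $\limsup_n\log(1+D)/\log G_n<1$.*

*Then, for any sequence $k$,*

$$R_n(k)\ge(1-o(1))\,\frac{D+\chi(k/s)}{m}.$$

*Under (ii) the same bound holds for $R_n^\circ(k)$.*

### 4.2 An algorithm attaining the bound

The algorithm reduces the $M=\binom ps$ supports to a much smaller collection. It then applies directional best subset selection to that collection, on fresh data. For $x,y\in\mathbb R^\ell$ we write $x\cdot y=x^\top y/\ell$ and $|x|^2=x\cdot x$.

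**Algorithm 1** Screened directional subset selection

**Input:** $C$, a tolerance $\varepsilon\in(0,1/4)$, and integers $J,K$.

1. Split the sample into a first and a last block of size $n_0=\lfloor\varepsilon n\rfloor$, and $K$ middle blocks of size $\ell=\lfloor(1-2\varepsilon)n/K\rfloor$. Put $N=\lceil M^{2/K}\rceil$.
2. On the first block, compute the least squares estimate on each support of size $s$. Call these $M$ vectors *candidates*.
3. Grow a tree. A node is a pair $(\mathcal S,A)$, where $\mathcal S$ is a set of candidates and $A$ is a list of at most $J$ candidates. The root has all candidates and the empty list. For $i=1,\dots,K$, treat each node of depth $i-1$ with $\mathcal S\ne\emptyset$ as follows.
   - (a) Make $JN$ independent uniform draws from $\mathcal S$.
   - (b) Form every list $A'$ of length at most $J$ obtained by appending to $A$ a subsequence of the draws, possibly empty.
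   - (c) For each $A'$, create a child $(\mathcal S',A')$. The set $\mathcal S'$ consists of those $b\in\mathcal S$ whose residual $r=Y-Xb$ on the $i$th middle block passes the test
$$|r|^2\le1+\varepsilon,\qquad|r\cdot Y-1|\le\varepsilon,\qquad|r\cdot Xv|\le\varepsilon|Xv|\ \text{ for all }v\in\operatorname{span}A'. \tag{4.2}$$
4. On the last block, maximize $(\phi^\top X^\top Y)^2/\phi^\top X^\top X\phi$ over all nonzero linear combinations $\phi$ of at most $C$ entries of a single list.

**Output:** a maximizer $\hat\phi$. It satisfies $\|\hat\phi\|_0\le Cs$.

**Proposition 2** *Under the assumptions of Theorem 1, for every $x>0$ there are $\varepsilon,J,K$, not depending on $n$, such that the output of Algorithm 1 satisfies*

$$\sup_{\mathcal M}\ \mathbb P\big(\tan^2(\hat\phi,\beta)>\Theta_C+x\big)\longrightarrow0.$$

The proof rests on a dichotomy. At each round, either the draws contain a candidate worth adding to the list, or the test removes candidates at a certain exponential rate. That rate cannot be sustained over all $K$ rounds, because the candidate with the true support survives.

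### 4.3 The consistent regime and the rate of convergence

When $s\log(p/s)=o(n)$, the risk tends to zero. In this regime we can also treat ratios $k/s$ that are not integers.

**Theorem 3** *Let $\rho_n=2s\log(p/s)/(nm)\to0$. Let $k\ge s$ and $k/s\to C=c+f$, where $c\ge1$ is an integer and $0\le f<1$. Then $R_n(p)\sim\rho_n$ and*

$$1+\frac{1-f}{c}+\frac{f}{c+1}\ \le\ \liminf_n\frac{R_n^\circ(k)}{\rho_n}\ \le\ \limsup_n\frac{R_n(k)}{\rho_n}\ \le\ 1+\frac{2-f}{c(2-f)+f}.$$

*In particular, both ratios tend to $1+1/C$ if $C$ is an integer, and to $(5-C)/2$ if $1\le C\le2$.*

The formula $1+s/k$ therefore fails between the integers. For non-integer $C>2$ our bounds do not coincide. Their difference is

$$\frac{f(1-f)(c-1)}{c(c+1)\big(2c-(c-1)f\big)}\le\frac1{72}.$$

## 5 Numerical illustration

The experiments of Sauvenier and Van Bellegem [2023] use $n=100$, $p=1000$ and $s=10$, for which $G_n\approx2.94$. The threshold $G_n-1\approx1.94$ is close to the signal-to-noise ratio of two below which all their estimators did worse than the null vector. This agreement is only indicative, since our results are asymptotic and worst-case. Table 2 evaluates our limits at their largest signal-to-noise ratio.

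| | $k=s$ | $k=2s$ | unconstrained |
|---|---|---|---|
| $\Sigma$ unknown | 0.59 | 0.48 | 0.32 |
| $\Sigma$ known | 0.54 | 0.45 | 0.32 |

Table 2: Limits in Theorems 1 and 2 for $G=2.94$ and $m=6$.

Their choice $k=12$ corresponds to $C=1.2$. In the consistent regime, this over-selection lowers the cost of the constraint from $2$ to $1.9$.

## 6 Conclusion

Requiring a sparse estimate of a sparse direction has a statistical cost, which we have computed exactly for integer $k/s$. When $n$ is of order $s\log(p/s)$, this cost depends on whether the covariance is known, while the unconstrained risk does not. In the minimax sense, information about the distribution of the covariates is valuable only because a sparse answer is required.

The results assume Gaussian data and a known noise variance, and Algorithm 1 takes exponential time. For non-integer $k/s$, the exact limit remains open when $G>1$, and also when $k/s>2$ in the consistent regime.

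## A Appendix

We repeatedly use the following fact [Davidson and Szarek, 2001]. If $\Xi$ is an $\ell\times d$ standard Gaussian matrix with $d\le\ell$, then

$$\mathbb P\Big(\text{all singular values of }\Xi/\sqrt\ell\text{ are within }\sqrt{d/\ell}+x\text{ of }1\Big)\ge1-2e^{-\ell x^2/2}. \tag{A.1}$$

We also need a variational form of (1.3). Put $G_t=Ge^{t/C}$, and call $t\in(0,1)$ *admissible* if $G_t<1+m$. For such $t$ and $T\ge0$, define

$$S_t(T)=\frac{G_tT}{1+(1+m-G_t)T},\qquad H(t,T)=T+\frac{S_t(T)-T}{t}.$$

Equivalently,

$$\frac{S_t(T)}{1+S_t(T)}=\frac{G_tT}{1+(1+m)T}. \tag{A.2}$$

**Lemma 1** *Let $1<G<1+m$. For admissible $t$, the fraction in (1.3) equals $\max_{T\ge0}H(t,T)$. The minimum in (1.3) is attained. If $t$ is a minimizer, $T$ the corresponding maximizer and $S=S_t(T)$, then $T>0$ and*

$$S-T=\frac tC\,S(1+S),\qquad\Theta_C=T+\frac{S(1+S)}{C}. \tag{A.3}$$

*Proof.* With $y=1+(1+m-G_t)T$,

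$$t(1+m-G_t)H(t,T)=G_t(1-1/y)-(1-t)(y-1).$$

This is maximal at $y=\sqrt{G_t/(1-t)}>1$, where it equals $(\sqrt{G_t}-\sqrt{1-t})^2$.

The fraction in (1.3) tends to infinity as $t\to0$ and as $G_t\to1+m$. If $G_1<1+m$, its derivative tends to $+\infty$ as $t\to1$. Hence it has an interior minimizer.

The maximizer $T$ is smooth in $t$, so $\partial_tH(t,T)=0$ at a minimizer. By (A.2), $\partial_tS_t=S_t(1+S_t)/C$, which gives (A.3). □

### A.1 Proof of Proposition 1

We bound the Bayes risk under the prior of Section 4.1, and normalize $\|\hat\phi\|_2=1$. We reveal the factors $\mathbf W=(W_i)_{i\le s}$ of every observation.

**Step 1: likelihood ratios.** The law of $(\mathbf W,Y)$ does not depend on $\beta$. Let $\mathbb Q$ be the law under which $(\mathbf W,Y)$ has this distribution and $x=x^0$, with $Z$ independent of $(\mathbf W,Y)$.

Consider one observation, with response $y$, and condition on its factors and on $y$. The vector $\big((x_j-wW_{i(j)})/g\big)_j$ is $\mathcal N(0,I)$ under $\mathbb Q$. Under $\mathbb P_\beta$ it is $\mathcal N(\xi\beta,\,I-\kappa\beta\beta^\top)$, where

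$$\kappa=1-\frac{D}{(1+D)g^2},\qquad\xi=\frac1g\Big[(a-w)W+\frac{D}{1+D}(y-aW)\Big].$$

The variable $\xi$ is centered normal with variance $\tau=\big[(a-w)^2+D^2/(1+D)\big]/g^2$.

For $A\subseteq\operatorname{supp}\beta$, let $\Lambda_A$ be the likelihood ratio of $\mathbb P_\beta$ to $\mathbb Q$ based on $\mathbf W$, $Y$ and the columns of $X$ in $A$. It depends on $\beta$ only through $A$. With $\alpha=|A|/s$, each observation contributes the ratio of $\mathcal N(\sqrt\alpha\,\xi,1-\alpha\kappa)$ to $\mathcal N(0,1)$. For small $\nu>0$, two Gaussian integrations give $\mathbb E_\beta\Lambda_A^\nu=e^{n\psi(\alpha)}$, where

$$2\psi(\alpha)=-\nu\log(1-\alpha\kappa)-\log\big(1+\alpha\nu\kappa-\alpha\nu(1+\nu)\tau\big).$$

The function $\psi$ is convex and $\psi(0)=0$, so $\psi(\alpha)\le\alpha\psi(1)$.

Under (i), $2\psi(1)/\nu\to-\log(1-\kappa)-\kappa+\tau=\mathcal I$ as $\nu\to0$. Under (ii), $\kappa=\tau=D/(1+D)$, and the inequality $1-\nu^2\kappa\ge(1-\kappa)^{\nu^2}$ gives $2\psi(1)/\nu\le(1+\nu)\log(1+D)$.

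Since $\frac n2\log G_n\sim s\log q$, in both cases there are fixed $\nu,\gamma\in(0,1)$ such that, for large $n$ and all $A$,

$$\mathbb E_\beta\Lambda_A^\nu\le q^{(1-\gamma)\nu|A|}. \tag{A.4}$$

**Step 2: the support cannot be found.** Let $\beta'$ be a draw from the posterior. Let $\bar\Lambda=q^{-s}\sum_F\Lambda_F$, where $F$ ranges over the $q^s$ possible supports. Under the joint law of the parameter and the data, $\mathbb E\bar\Lambda^{-1}=1$.

Fix a set of groups, and let $A$ be the part of $\operatorname{supp}\beta$ in these groups. The posterior probability that $\operatorname{supp}\beta'\cap\operatorname{supp}\beta=A$ is $N_A/\bar\Lambda\le1$, where

$$N_A=q^{-s}\sum_{F:\,F\cap\operatorname{supp}\beta=A}\Lambda_F .$$

Condition on $\beta$, $\mathbf W$, $Y$ and the columns in $\operatorname{supp}\beta$. The other columns have the same conditional law as under $\mathbb Q$. Each $\Lambda_F$ in the sum therefore has conditional mean $\Lambda_A$, and $N_A$ has conditional mean at most $q^{-|A|}\Lambda_A$. Jensen's inequality and (A.4) give $\mathbb EN_A^\nu\le q^{-\gamma\nu|A|}$.

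With $\zeta=\nu/(1+\nu)$, Hölder's inequality yields

$$\mathbb E\frac{N_A}{\bar\Lambda}\le\mathbb E\Big(\frac{N_A}{\bar\Lambda}\Big)^{\zeta}\le(\mathbb EN_A^\nu)^{1-\zeta}(\mathbb E\bar\Lambda^{-1})^{\zeta}\le q^{-\gamma\zeta|A|}.$$

Summing over sets of groups, $\mathbb P(\beta^\top\beta'\ge u)\le(2q^{-\gamma\zeta u})^s\to0$ for each $u>0$. Writing $\|\cdot\|_{\rm Frob}$ for the Frobenius norm, we obtain, uniformly over estimators,

$$\mathbb E(\hat\phi^\top\beta)^2\le\mathbb E\big\|\mathbb E(\beta\beta^\top\mid\mathbf W,X,Y)\big\|_{\rm Frob}\le\big(\mathbb E(\beta^\top\beta')^2\big)^{1/2}\to0. \tag{A.5}$$

**Step 3: the loss.** Fix $\phi$ with $\|\phi\|_2=1$ and $\|\phi\|_0\le k$, and put $\varrho=|\phi^\top\beta|$. The loss is the squared sine of the angle in $L^2$ between $\phi^\top x$ and $\beta^\top x$.

Under (ii), $x=x^0$. Under (i), $\phi^\top x-\phi^\top x^0$ has $L^2$ norm $O(\varrho)$, while $\phi^\top x^0$ has norm at least $g$. Replacing $\phi^\top x$ by $\phi^\top x^0$ then changes the loss by $O(\varrho)$.

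Let $\phi_{(i)}$ be the restriction of $\phi$ to group $i$. Let $k_i$ be the number of its nonzero entries and $\sigma_i$ their sum, so that $\sigma_i^2\le k_i\|\phi_{(i)}\|_2^2$. For every real $u$,

$$\begin{aligned}
\operatorname{Var}(\beta^\top x-u\phi^\top x^0)&=\sum_i\Big(\frac a{\sqrt s}-uw\sigma_i\Big)^2+\|\sqrt D\beta-ug\phi\|_2^2\\
&\ge(1-\varrho)\Big\{D+\sum_i\Big[\Big(\frac a{\sqrt s}-uw\sigma_i\Big)^2+u^2g^2\|\phi_{(i)}\|_2^2\Big]\Big\}\\
&\ge(1-\varrho)\Big\{D+\frac1s\sum_i\chi(k_i)\Big\}\ \ge\ (1-\varrho)\big\{D+\chi(k/s)\big\}.
\end{aligned}$$

The second inequality minimizes each bracket separately. The last holds because $\chi$ is convex and decreasing. The minimum over $u$ of the left side is $m$ times the squared sine, so (A.5) gives the bound. Under (ii), $\Sigma$ is the same for all $\beta$, so the bound also applies to $R_n^\circ$. □

**Remark 1** The lower bounds in Theorems 1 and 2 do not require ill-conditioning. Take $W_1=\dots=W_s=W/\sqrt s$ in (4.1), with $W$ standard normal. Steps 1 and 2 are unchanged. Step 3 gives the same bound for $k=Cs$, since $(\sum_j\phi_j)^2\le Cs$. The $Cs$-sparse eigenvalues of this design are bounded away from zero and infinity.

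### A.2 Proof of Proposition 2

Fix a minimizer $t$ in (1.3). Put $\lambda=t/C\in(0,1)$ and $\Gamma=(\sqrt m+3G)^2$. For small $\varepsilon$, set

$$d=\lceil\varepsilon^{-2}\rceil,\qquad J=d\,\lceil1+m\Gamma\varepsilon^{-2}\rceil,\qquad K=\lceil4J\varepsilon^{-3}\log G\rceil .$$

Constants in $O(\varepsilon)$ depend only on $m$, $G$ and $C$.

For a subspace $V\subseteq\mathbb R^p$, let $P$ be the projection onto $V$ that is orthogonal for $\langle\cdot,\cdot\rangle$. Define

$$D=\|\beta-P\beta\|^2,\qquad\omega=\frac D{1+D},\qquad L(b)=\|\beta-Pb\|^2+\lambda\|b-Pb\|^2 .$$

On a middle block, let $\Omega_V$ be the event that

$$|x\cdot y-\mathbb Ex_1y_1|\le\varepsilon(\mathbb Ex_1^2\,\mathbb Ey_1^2)^{1/2}$$

for all $x,y$ of the form $uY+Xv$ with $u\in\mathbb R$ and $v\in V$. By (A.1), $\mathbb P(\Omega_V)\to1$ uniformly over $\mathcal M$ and over $V$ of dimension at most $J$. Below, "$b$ passes" refers to (4.2) with $\operatorname{span}A'=V$.

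#### A.2.1 Lemmas

**Lemma 2** *There is $c_0=c_0(m,G)>0$ with the following property. Put $\bar\omega=\omega+2c_0\varepsilon$. If $\|b\|^2\le\Gamma$ and $|\langle b,\beta-P\beta\rangle|\le\varepsilon$, then*

$$\mathbb P(b\text{ passes},\ \Omega_V)\le\big(e^\lambda\bar\omega/L(b)\big)^{\ell/2}.$$

*Proof.* We may assume $L(b)>0$. Put $\kappa=\langle b,\beta-P\beta\rangle$ and $Y'=Y-XP\beta$. The entries of $Y'$ have variance $1+D$ and are independent of $(Xv)_{v\in V}$.

Let $z=r-Y'/(1+D)$. Regressing $X(b-Pb)$ on $Y'$ gives $z=\mu+\varsigma Z$, where

$$\mu=XP(\beta-b)+\frac{D-\kappa}{1+D}\,Y',\qquad\varsigma^2=\|b-Pb\|^2-\frac{\kappa^2}{1+D},$$

and $Z\sim\mathcal N(0,I_\ell)$ is independent of $Y$ and $(Xv)_{v\in V}$. Condition on the latter variables, and suppose that $\Omega_V$ holds.

Since $\omega+D^2/(1+D)=D$ and $\|\beta-Pb\|^2=D+\|P(\beta-b)\|^2$, we have

$$\omega+|\mu|^2+\lambda\varsigma^2=L(b)+O(\varepsilon).$$

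If $b$ passes, then $r\cdot Y'=1+O(\varepsilon)$ and $r\cdot XP(\beta-b)=O(\varepsilon)$. It follows that $|z|^2\le\omega+O(\varepsilon)$. It also follows that $z\cdot Y'$ and $z\cdot XP(\beta-b)$ are $O(\varepsilon)$, and hence so is $z\cdot\mu$.

Choose $c_0$ large enough and put $B=|\mu|^2-c_0\varepsilon$. Then

$$\bar\omega+B+\lambda\varsigma^2\ge L(b), \tag{A.6}$$

and passing implies

$$|z|^2\le\bar\omega,\qquad2\,z\cdot\mu\le c_0\varepsilon. \tag{A.7}$$

Suppose first that $\varsigma^2\ge\bar\omega$. Write the density ratio of $\mathcal N(\mu,\varsigma^2I)$ to $\mathcal N(0,\bar\omega I)$ at $z$ as $e^{-\ell h(z)/2}$. On the set (A.7),

$$\begin{aligned}
h(z)&=\log\frac{\varsigma^2}{\bar\omega}+\frac{|z-\mu|^2}{\varsigma^2}-\frac{|z|^2}{\bar\omega}\ \ge\ \log\frac{\varsigma^2}{\bar\omega}+\frac{\bar\omega+B}{\varsigma^2}-1\\
&\ge\log\frac{\varsigma^2}{\bar\omega}+\frac{L(b)}{\varsigma^2}-1-\lambda\ \ge\ \log\frac{L(b)}{\bar\omega}-\lambda,
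\end{aligned}$$

by (A.6) and $u-1\ge\log u$. Integrating over the set (A.7) gives the claim.

Suppose now that $\varsigma^2<\bar\omega$. By Markov's inequality,

$$\mathbb P(2\,z\cdot\mu\le c_0\varepsilon)\le\mathbb E\exp\Big\{\frac{\ell}{2\bar\omega}(c_0\varepsilon-2\,z\cdot\mu)\Big\}\le\exp\Big\{-\frac{\ell B}{2\bar\omega}\Big\}.$$

By (A.6), $B/\bar\omega\ge L(b)/\bar\omega-1-\lambda\ge\log(L(b)/\bar\omega)-\lambda$. □

Call $b$ *useful for $V$* if $\|b\|^2\le\Gamma$ and

$$|\langle b,\beta-P\beta\rangle|>\varepsilon\qquad\text{or}\qquad L(b)\le G^{1+4\varepsilon}e^\lambda\bar\omega. \tag{A.8}$$

Call a list $(b_1,\dots,b_J)$ *good* if each $b_j$ is useful for $\operatorname{span}(b_1,\dots,b_{j-1})$.

**Lemma 3** *With probability tending to one, uniformly over $\mathcal M$, the tree contains a good list.*

*Proof.* Put $\eta=G^{-(1+4\varepsilon)\ell/2}$. Since $M=G^{(1+o(1))n/2}$ and $1<(1+4\varepsilon)(1-2\varepsilon)<2$, we have

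$$N\eta\to\infty,\qquad M(n\eta)^K\to0. \tag{A.9}$$

If $b$ is not useful for $V$, then $\mathbb P(b\text{ passes},\Omega_V)\le\eta$. For $\|b\|^2\le\Gamma$ this follows from Lemma 2. For $\|b\|^2>\Gamma$ the entries of $r$ have variance at least $9G^2$. The bound $\mathbb P(\chi^2_\ell\le u\ell)\le(eu)^{\ell/2}$ then gives $\mathbb P(|r|^2\le2)\le G^{-\ell}\le\eta$.

We follow one branch of the tree. At its current node, split the draws into $J$ batches of size $N$. Repeat the following operation as long as the list has fewer than $J$ entries and more than a fraction $\eta$ of $\mathcal S$ is useful for its span: append the first useful draw of the next unused batch. Each operation fails with probability at most $e^{-N\eta}$.

If the list reaches length $J$, it is good. Otherwise we move to the child that carries this list. The list and $\mathcal S$ are independent of the block used to form that child. The conditional mean of $|\mathcal S'|\mathbf 1_{\Omega_V}$ is therefore at most $2\eta|\mathcal S|$. By Markov's inequality, $|\mathcal S'|\le n\eta|\mathcal S|$ with probability tending to one.

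Let $b^\star$ be the candidate fitted on a fixed support containing that of $\beta$. Since $s=o(n)$,

$$\mathbb E\|b^\star-\beta\|^2=\frac{s}{n_0-s-1}\to0.$$

Its residual is $U-X(b^\star-\beta)$. By (A.1), $b^\star$ passes each test along the branch with probability tending to one.

The numbers $J$ and $K$ are fixed, so all these events hold together with probability tending to one. On their intersection, a branch that never reached length $J$ would end with $1\le|\mathcal S|\le M(n\eta)^K$. This contradicts (A.9) for large $n$. □

**Lemma 4** *For small $\varepsilon$, every good list has $C$ entries, possibly repeated, whose average $\phi$ satisfies $\tan^2(\phi,\beta)\le\Theta_C+O(\varepsilon)$.*

*Proof.* Let $P_j$ be the projection onto $\operatorname{span}(b_1,\dots,b_j)$. Put $D_j=\|\beta-P_j\beta\|^2$ and $z_j=b_j-P_{j-1}b_j$. The $z_j$ are orthogonal, $\|z_j\|^2\le\Gamma$, and

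$$\langle b_j,\beta-P_{j-1}\beta\rangle=\langle z_j,\beta\rangle,\qquad D_{j-1}-D_j\ge\langle z_j,\beta\rangle^2/\Gamma.$$

Cut the list into consecutive runs of length $d$. There are more than $m\Gamma/\varepsilon^2$ runs and $D_0=m$. On some run, the total decrease of $D_j$ is therefore less than $\varepsilon^2/\Gamma$. Let $D$ be its value at the end of that run.

Every $j$ in the run has $|\langle z_j,\beta\rangle|<\varepsilon$. The second alternative in (A.8) must then hold, so

$$\|\beta-P_{j-1}b_j\|^2+\lambda\|z_j\|^2\le\frac{G_tD}{1+D}+O(\varepsilon). \tag{A.10}$$

Write "ave" for the average over the run. Put $\bar b=\operatorname{ave}b_j$ and $v=\operatorname{ave}\|b_j-\bar b\|^2$. Orthogonality gives $\|\operatorname{ave}z_j\|^2\le\Gamma\varepsilon^2$. Consequently

$$\begin{aligned}
\|\bar b-\beta\|^2&\le\operatorname{ave}\|\beta-P_{j-1}b_j\|^2+O(\varepsilon),\\
\|b_j-\beta\|^2&=\|\beta-P_{j-1}b_j\|^2+\|z_j\|^2+O(\varepsilon).
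\end{aligned}$$

Combining these with (A.10) bounds the $Q$-aggregation functional:

$$Q:=\|\bar b-\beta\|^2+\lambda v=(1-\lambda)\|\bar b-\beta\|^2+\lambda\operatorname{ave}\|b_j-\beta\|^2\le\frac{G_tD}{1+D}+O(\varepsilon). \tag{A.11}$$

Since $D\le m$ and $G_t<1+m$, we have $Q<m$ for small $\varepsilon$. Hence $\alpha:=\langle\bar b,\beta\rangle>0$. For $u\ge0$ define

$$T_u=\frac{m(\|\bar b\|^2+uv)}{\alpha^2}-1\ge0.$$

The inequality $y-2\alpha\ge-\alpha^2/y$, with $y=\|\bar b\|^2+\lambda v$, gives $Q\ge mT_\lambda/(1+T_\lambda)$. The span at the end of the run contains $\bar b$, so $D\le mT_0/(1+T_0)$. Substituting both in (A.11),

$$\frac{T_\lambda}{1+T_\lambda}\le\frac{G_tT_0}{1+(1+m)T_0}+O(\varepsilon).$$

The fraction on the right is at most $G_t/(1+m)<1$. By (A.2), it follows that $T_\lambda\le S_t(T_0)+O(\varepsilon)$. Since $T_u$ is affine in $u$ and $\lambda=t/C$, Lemma 1 gives

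$$T_{1/C}=T_0+\frac{T_\lambda-T_0}{t}\le H(t,T_0)+O(\varepsilon)\le\Theta_C+O(\varepsilon).$$

Finally, let $\phi$ be the average of $C$ independent uniform draws from the run. Then $\mathbb E\langle\phi,\beta\rangle=\alpha$ and $\mathbb E\|\phi\|^2=\|\bar b\|^2+v/C$. By the Cauchy–Schwarz inequality, some nonzero realization has $\cos^2(\phi,\beta)\ge1/(1+T_{1/C})$. □

#### A.2.2 Proof of Proposition 2

A node is determined by its depth and by at most $J$ pairs (round, index of a draw). Step 4 therefore searches over at most $J^C(K+1)(KJN+1)^J$ subspaces, each of dimension at most $C$. The logarithm of this number is

$$\Big(\frac{J\log G}{K}+o(1)\Big)n\le\Big(\frac{\varepsilon^3}4+o(1)\Big)n .$$

These subspaces are independent of the last block. For each subspace $V$, apply (A.1) with $x=\varepsilon$ to the span of $Y$ and $(Xv)_{v\in V}$, and take a union bound. With probability tending to one, every $\phi$ considered in Step 4 satisfies

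$$\frac{(\phi^\top X^\top Y)^2}{\|X\phi\|_2^2\,\|Y\|_2^2}=\frac{m}{1+m}\cos^2(\phi,\beta)+O(\varepsilon).$$

By Lemmas 3 and 4, the maximizer has $\cos^2(\hat\phi,\beta)\ge1/(1+\Theta_C)-O(\varepsilon)$. It remains to take $\varepsilon$ small. □

### A.3 Proof of Theorem 1

The upper bound follows from Proposition 2, because the loss is bounded.

For the lower bound, take $t,T,S$ from Lemma 1 and set

$$a^2=\frac m{1+T},\qquad D=\frac{mT}{1+T},\qquad g^2=\frac{mS}{1+S},\qquad w=a\,\frac{1+T}{1+S}.$$

By (A.2), $g^2(1+D)/D=G_t$. By (A.3),

$$\frac{D+(a-w)^2}{g^2}=\frac{S^2+T}{S(1+S)}=1-\frac tC .$$

Hence $\mathcal I=\log G_t-t/C=\log G$. Moreover $g^2/w^2=S(1+S)/(1+T)$, so

$$\Big(1-\frac{D+\chi(C)}m\Big)^{-1}=\Big(1+\frac D{a^2}\Big)\Big(1+\frac{g^2}{Cw^2}\Big)=1+T+\frac{S(1+S)}C=1+\Theta_C. \tag{A.12}$$

Now carry out this construction with $G'\in(1,G)$ in place of $G$. Then $\mathcal I=\log G'<\log G$, and Proposition 1(i) gives

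$$\liminf_nR_n(Cs)\ge\frac{\Theta_C(G')}{1+\Theta_C(G')}.$$

Finally,

$$\frac1{\Theta_C}=\max_{0\le t\le1}\frac{t\,(1+m-G_t)_+}{(\sqrt{G_t}-\sqrt{1-t})^2}$$

is continuous in $G>1$. Letting $G'\uparrow G$ completes the proof. □

### A.4 Proof of Corollary 1

(a) The first inequality is immediate. For the second, let $t$ be a minimizer in (1.3), and put $\lambda=t/C$ and $T=\Theta_\infty$. Then $1+(1+m)T=G(1+T)$, so (A.2) gives

$$1+S_t(T)=\frac{1+T}{1-(e^\lambda-1)T}>(1+T)(1+\lambda T).$$

Hence $\Theta_C\ge H(t,T)>T+T(1+T)/C=\Theta_C^\circ$. Taking $t=1-1/G$ in (1.3) shows that $\limsup_{C\to\infty}\Theta_C\le\Theta_\infty$.

(b) Letting $m\to\infty$ in (1.3) gives

$$\pi_C(G)=\inf_{0<t<1}\frac{(\sqrt{G_t}-\sqrt{1-t})^2}{t\,(G-1)} .$$

Part (a) gives $\pi_C(G)\ge1+1/C$. At $t=1-1/G$ the fraction equals $\big(1+(e^{t/(2C)}-1)/t\big)^2$, which is at most $e^{1/C}$ by convexity.

At $t=(G-1)/(1+1/C)$ the fraction tends to $1+1/C$ as $G\to1$. Since $e^{t/C}/t\ge e^{1/C}$ on $(0,1)$, the fraction is always at least $e^{1/C}(\sqrt G-1)^2/(G-1)$. This tends to $e^{1/C}$ as $G\to\infty$. □

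### A.5 Proof of Theorem 2

All lower bounds follow from Proposition 1(ii), with $D$ fixed and then $D\uparrow\min(m,G-1)$. For $k=Cs$ we use the first equality in (A.12), which holds for all parameter values. For $k=p$ we use $\chi\ge0$.

Let $m>G-1$. The upper bound for $k=p$ follows from Theorem 1 and Corollary 1(a). It remains to bound $R_n^\circ(Cs)$.

Fix $0<z<1/(1+\Theta_\infty)$. Proposition 2, with a large integer in place of $C$, provides a pilot $\tilde\phi$ such that $\cos^2(\tilde\phi,\beta)\ge z$ with probability tending to one. Since $\Sigma$ is known, we can normalize $\|\tilde\phi\|=1$. We can also round $\tilde\phi$ to a fine finite net, so that no measurability issue arises.

Consider the compact set

$$\mathcal B=\{u:\ \|u\|_0\le s,\ \|u\|=1,\ \langle u,\tilde\phi\rangle\ge\sqrt z\}.$$

With probability tending to one, $\mathcal B$ contains one of $\pm\beta/\sqrt m$, which we call $u^\star$. If $\mathcal B$ is empty, output any coordinate vector. Otherwise let $\bar u$ be the point of smallest norm in the convex hull of $\mathcal B$, and put $y=\|\bar u\|^2$. Then $y\ge z$, and $\langle\bar u,u\rangle\ge y$ for all $u\in\mathcal B$.

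Write $\bar u$ as the mean of a distribution on $\mathcal B$, and output the average $\hat\phi$ of $C$ independent draws from it. Conditionally on the pilot, if $u^\star\in\mathcal B$, the Cauchy–Schwarz inequality gives

$$\mathbb E\cos^2(\hat\phi,\beta)\ge\frac{\langle\bar u,u^\star\rangle^2}{\mathbb E\|\hat\phi\|^2}\ge\frac{y^2}{y+(1-y)/C}\ge\frac{z^2}{z+(1-z)/C}.$$

The right side tends to $1/(1+\Theta_C^\circ)$ as $z\uparrow1/(1+\Theta_\infty)$. □

### A.6 Proof of Theorem 3

**Lower bounds.** Apply Proposition 1(ii) with $D=(1-\varepsilon)m\rho_n$. Then $\chi(y)\sim D/y$ for every integer $y\ge1$. Letting $\varepsilon\to0$ gives the stated lower bound, and also $\liminf_n R_n(p)/\rho_n\ge1$.

**Upper bounds.** We use two published results.

The first is the minimax theorem [Le Cam, 1986, Chapter 2]. Consider a dominated experiment with a compact metric action space and a bounded loss that is continuous in the action. Then the minimax risk over randomized rules equals the supremum of the Bayes risks over finitely supported priors. Here the actions are the $k$-sparse Euclidean unit vectors, so it suffices to treat a finitely supported prior on $\mathcal M$.

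The second is the identity of Guo, Shamai, and Verdú [2005]. If $\mu$ is a square integrable random vector and $U$ is an independent standard Gaussian vector, then the mutual information satisfies

$$2I(\mu;\mu+U)=\int_0^1\mathbb E\big\|\mu-\mathbb E(\mu\mid\sqrt t\mu+U)\big\|_2^2\,dt.$$

Write $k=cs+j$ with $0\le j<s$, and put $f=j/s$. Here $c$ and $f$ may depend on $n$. This is harmless because the claimed bound is continuous in $c+f$. Let $F=F(\beta)$ be a set of size $s$ containing the support of $\beta$, and let $A=A(\beta)$ consist of its $s-j$ smallest elements.

For $t\le1$, an observation distributed as $Y_t=\sqrt tX\beta+U$ can be simulated from $Y$ by rescaling and adding noise. For $B\in\{F,A\}$ define

$$e(t)=\mathbb E\|X\beta-\mathbb E(X\beta\mid X,Y_t)\|_2^2,\qquad e_B(t)=\mathbb E\|X\beta-\mathbb E(X\beta\mid X,Y_t,B)\|_2^2 .$$

Apply the identity conditionally on $X$ and on $(X,B)$, and subtract. This gives

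$$\int_0^1(e-e_B)\,dt=2I(B;Y\mid X)\le2\log\binom p{|B|}.$$

The integrand is nonnegative, and least squares on $F$ gives $e_F(t)\le s/t$. Put $h_n=2s\log(p/s)$. For fixed $\varepsilon$, uniformly over priors,

$$\int_\varepsilon^1e\,dt\le(1+o(1))h_n,\qquad\int_\varepsilon^1(e-e_A)\,dt\le(1-f+o(1))h_n. \tag{A.13}$$

Choose $t$ uniformly in $[\varepsilon,1]$. Draw $\beta_1,\dots,\beta_c$ independently from the posterior given $(X,Y_t)$. Draw $\beta_c'$ from that posterior conditioned further on $A=A(\beta_c)$. For weights satisfying $(c-1)u+v=1$, put

$$\tilde\beta=u(\beta_1+\dots+\beta_{c-1})+v\,\frac{\beta_c+\beta_c'}2 .$$

The sets $F(\beta_c)$ and $F(\beta_c')$ share at least $s-j$ indices, so $\|\tilde\beta\|_0\le k$. All draws have the same conditional mean as $\beta$, and only the last two are conditionally correlated. Given $t$, therefore,

$$\mathbb E\|X(\tilde\beta-\beta)\|_2^2=e+(c-1)u^2e+\frac{v^2}2\big(e+(e-e_A)\big).$$

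By (A.13), the average over $t$ is at most

$$\frac{h_n}{1-\varepsilon}\Big[1+(c-1)u^2+\frac{2-f}2v^2+o(1)\Big].$$

With optimal weights, the bracket equals $1+(2-f)/\big(c(2-f)+f\big)+o(1)$.

By (A.1) and a union bound, $\|Xb\|_2^2\ge(1-\varepsilon)n\|b\|^2$ for all $(k+s)$-sparse $b$, outside an event whose probability is exponentially small in $n$. That probability is $o(\rho_n)$.

Output the direction of $\tilde\beta$, or any coordinate vector if $\tilde\beta=0$. The loss is at most $\min(1,\|\tilde\beta-\beta\|^2/m)$. Letting $\varepsilon\to0$ proves the upper bound for $R_n(k)$. Letting $C\to\infty$ then gives $\limsup_n R_n(p)/\rho_n\le1$. □
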